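# Learning-Accelerated Branch and Bound for Joint Beamforming and Antenna Selection: A Short Proof of the Performance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work gives a short proof of the main theorem of Shrestha, Fu, and Hong on MINIMAL, a branch and bound (B&B) method for joint beamforming and antenna selection that prunes nodes with a graph neural network (GNN). The theorem bounds the loss and the accuracy of the learned classifier, the expected number of visited nodes, and the probability of reaching a global optimum. Its original proof combines a Rademacher complexity analysis of the GNN with two imported theorems, one on nonconvex online learning and one on pruned search trees. None of the three is used here. First, the regret is bounded by a second difference of the optimal value of the training problem. Second, a concentration bound over individual samples removes the need for uniform convergence. Third, the size of the tree is bounded by counting mistakes. Beyond elementary facts, the only external tool is the Hoeffding–Azuma inequality. The resulting bounds are at least as strong as the original ones.

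## I. Introduction

Choosing which antennas to activate while designing the beamformers is a mixed integer and nonlinear program. Shrestha, Fu, and Hong [1] solved it by B&B and accelerated the search with a GNN node classifier trained by imitation learning. Their main theorem [1, Theorem 2] links training to search: enough data yields an accurate classifier, and an accurate classifier is likely to find an optimum after a number of node visits linear in the number of antennas.

The proof in [1] has three substantial ingredients. A generalization bound for the GNN is derived from layerwise perturbation recursions, covering numbers, Dudley's integral, and Talagrand's lemma. The regret of nonconvex *follow the perturbed leader* (FTPL) is taken from [2]. The size of the pruned tree is taken from [3].

**Contributions.** We prove all four assertions of the theorem directly, under the conventions of its original proof, which are spelled out in Sec. II-C.

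- **Regret from a Second Difference.** The loss in a training round is at most the drop in the optimal value of the perturbed training problem plus a second difference of that value. The drops telescope. The second difference has a small mean because the exponential distribution is memoryless. No monotonicity lemma, expected-stability estimate, or be-the-leader induction is needed.

- **No Uniform Convergence.** Each classifier is determined before the batch on which it is scored is drawn. One martingale bound therefore suffices, and the complexity of the GNN disappears from the sampling error.

- **Tree Size by Counting Mistakes.** Every branched node either lies on the optimal path or is misclassified. This gives a linear inequality for the expected tree size, without independence between decisions.

**Related Works.** Nonconvex FTPL was analyzed by Agarwal, Gonen, and Hazan [2]. Suggala and Netrapalli [4] obtained the square-root rate, and Charikar, Pabbaraju, and Tewari [5] extended their analysis to growing noise scales, which is the case arising in [1]. These proofs combine be-the-leader with a stability estimate based on approximate monotonicity of the minimizers. Our regret rate also follows from [5], so the contribution in that step is the proof.

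The closest argument is in Hazan's book [6], where nonconvex FTPL with Gaussian noise of fixed scale is treated through be-the-leader and the optimal perturbed value. The use of that value function for nonconvex losses should be credited there. The training in [1] uses exponential noise of growing scale, and Lemma 1 below handles it by bounding the loss itself. Value functions and their curvature were used for linear losses in [7], and shifting exponential noise goes back to [8].

The reduction of imitation learning to regret is from [9]. The martingale step is the standard online-to-batch argument [10], also used in [9]. Expected sizes of pruned trees were studied in [3], [11].

**Notation:** $[N]=\{1,\dots,N\}$, and $\boldsymbol e_k$ is the $k$th unit vector. ${\rm Exp}(\eta)^d$ is the law of $d$ independent exponential variables of mean $1/\eta$. Logarithms are natural.

## II. Background

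### A. B&B with a Node Classifier

The problem is to minimize $\|\boldsymbol W\|_F^2$ over $\boldsymbol W\in\mathbb C^{N\times M}$, subject to nominal or worst-case quality-of-service constraints, with at most $L$ nonzero rows in $\boldsymbol W$. Here $1\le L<N$. Fix a feasible instance, and let $\mathcal A^\star$ be a set of $L$ antennas supporting an optimal solution.

A node is a pair $(\mathcal A,\mathcal B)$ of disjoint sets of included and excluded antennas. The root is $(\emptyset,\emptyset)$. Branching creates two children by including or excluding an undecided antenna determined by the node. A node with $|\mathcal A|=L$ or $|\mathcal B|=N-L$ is a leaf, and it specifies a selection of $L$ antennas.

Every created, or *visited*, node receives a lower bound: the optimal value when the rows in $\mathcal B$ are zero and the cardinality constraint is dropped. The *incumbent* is the best feasible point found, and the solutions at visited leaves are among the candidates. As in [1], the node problems are taken to be solved exactly.

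MINIMAL repeatedly removes a non-leaf node from a list of open nodes and submits it to the classifier. If the node is accepted, its children join the list. Nodes whose lower bounds exceed the incumbent's value are discarded. The search stops when no non-leaf node is open, or when no open node has a lower bound below the incumbent's value. (With a relative stopping tolerance $\epsilon>0$, read "optimal" as "within a factor $1+\epsilon$" throughout.)

A node is *relevant*, with label $y=1$, if $\mathcal A\subseteq\mathcal A^\star$ and $\mathcal B\cap\mathcal A^\star=\emptyset$. Otherwise $y=0$. The correct decision is to accept exactly the relevant nodes, which form the path from the root to the leaf $\mathcal A^\star$.

### B. Imitation Learning

The GNN maps node features $\boldsymbol\phi$ to $\pi_{\boldsymbol\theta}(\boldsymbol\phi)\in[0,1]$, where $\boldsymbol\theta\in\Theta\subset\mathbb R^d$. For a sample $z=(\boldsymbol\phi,y)$, write $\ell(\boldsymbol\theta,z)=\mathcal L(\pi_{\boldsymbol\theta}(\boldsymbol\phi),y)$ for the loss. Training collects batches $\mathcal D_i=(z_{i1},\dots,z_{iJ})$ for $i\in[I]$, with $I\ge2$. Put

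$$
f_i(\boldsymbol\theta)=\frac1J\sum_{j=1}^J\ell(\boldsymbol\theta,z_{ij}),\qquad F_i=f_1+\dots+f_i .
$$

The update in [1, Algorithm 1] is

$$
\boldsymbol\theta^{(i+1)}(\boldsymbol\psi)\in\arg\min_{\boldsymbol\theta\in\Theta}\Big\{\frac1iF_i(\boldsymbol\theta)-\boldsymbol\psi^\top\boldsymbol\theta\Big\},\qquad \boldsymbol\psi\sim{\rm Exp}(\eta)^d, \tag{1}
$$

with ties broken by any measurable rule. The next batch is collected by running the search with the updated classifier. Let $p_i$ be the distribution from which $\mathcal D_i$ is drawn.

### C. Performance Measures

The statement of [1, Theorem 2] leaves some definitions to its proof. We adopt the ones used there.

*1) Expected loss.* The loss of round $i$ is the iterated expectation

$$
R_i=\mathbb E_{z\sim p_i}\,\mathbb E_{\boldsymbol\psi}\big[\ell(\boldsymbol\theta^{(i)}(\boldsymbol\psi),z)\big], \tag{2}
$$

in which $\boldsymbol\psi$ is integrated with the data held fixed. The selected model is $\widehat{\boldsymbol\theta}=\boldsymbol\theta^{(\hat\imath)}$, where $\hat\imath$ minimizes $R_i$ over $2\le i\le I$. Its loss $R=R_{\hat\imath}$ is written $\mathbb E_{p_{\widehat{\boldsymbol\theta}},\boldsymbol\psi}[\mathcal L]$ in [1]. Admitting an initial model $\boldsymbol\theta^{(1)}$ to the selection could only lower $R$.

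*2) Accuracy.* The output $\pi_{\boldsymbol\theta}(\boldsymbol\phi)$ is read as the probability of declaring the node relevant. The accuracy $\rho$ is the probability of a correct decision under the distribution in (2), for $i=\hat\imath$.

*3) Error model.* In the search, this accuracy applies at each node $v$ of the tree:

$$
\Pr(v\text{ is submitted and misclassified})\le(1-\rho)\Pr(v\text{ is submitted}). \tag{3}
$$

This is the model used in [1], where both error rates of [3] are set to $1-\rho$. We write $Q$ for the expected number of visited nodes.

*4) The gap term.* ${\sf Gap}$ denotes the bound in [1, Lemma 4], namely

$$
{\sf Gap}(\delta,K)=\frac{8C_{\mathcal L}}K+24C_{\mathcal L}B_{\mathcal L}\sqrt{\frac{(3E^2+E)\log\Lambda}{K}}+3B_{\mathcal L}\sqrt{\frac{\log(2/\delta)}{2K}}. \tag{4}
$$

Here $B_{\mathcal L}$ and $C_{\mathcal L}$ are a bound and a Lipschitz constant for $\mathcal L$, $E$ is the width of the GNN, and $\Lambda\ge1$ depends on $K$ and the architecture. That lemma is not used. We need only that the first two terms of (4) are nonnegative.

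## III. Performance Characterizations

The analysis uses three assumptions.

**Assumption 1.** The set $\Theta$ is compact, with $\ell_\infty$-diameter at most $H$. Moreover, $|\ell|\le B_{\mathcal L}$, and each $f_i$ is $G$-Lipschitz in the $\ell_1$-norm.

**Assumption 2.** The aggregated data satisfy $\min_{\boldsymbol\theta\in\Theta}F_I(\boldsymbol\theta)/I\le\nu$.

**Assumption 3.** Given everything that precedes its collection, $\mathcal D_i$ consists of $J$ i.i.d. samples from $p_i$. The distribution $p_i$ may depend on that past in any way.

All three hold under the hypotheses of [1]. The last two are its Assumption 3 and its sampling hypothesis. The first follows from its Assumptions 1–2, which supply $H$ and the constants in (4). The Lipschitz condition is stated there for the averages $F_i/i$, but a uniform constant exists for single batches too. Indeed, $\ell$ is a finite composition of Lipschitz functions, sums, and matrix-vector products, with bounded features and parameters.

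The following lemma carries the online learning part of the proof. For a continuous function $F$ on $\Theta$, define

$$
V_F(\boldsymbol\sigma)=\max_{\boldsymbol\theta\in\Theta}\{\boldsymbol\sigma^\top\boldsymbol\theta-F(\boldsymbol\theta)\}.
$$

**Lemma 1 (One Round of FTPL).** *Let $\Theta\subset\mathbb R^d$ be compact with $\ell_\infty$-diameter at most $H$, and let $f$ be $G$-Lipschitz in the $\ell_1$-norm. Let $\boldsymbol x(\boldsymbol\sigma)$ attain $V_F(\boldsymbol\sigma)$, where $\boldsymbol\sigma\sim{\rm Exp}(\lambda)^d$. Then*

$$
\mathbb E f(\boldsymbol x(\boldsymbol\sigma))\le \mathbb E V_F(\boldsymbol\sigma)-\mathbb E V_{F+f}(\boldsymbol\sigma)+\lambda d^2G^2H .
$$

The proof is in Appendix A. The corresponding per-round term in [4], [5], which also allow inexact minimization, is $125\lambda d^2G^2H$. We can now state the main theorem.

**Theorem 1.** *In the setting of Sec. II, suppose that Assumptions 1–3 hold, and let $0<\delta<1$.*

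*(a) With probability at least $1-\delta$,*

$$
R\le\nu+\gamma_I+2B_{\mathcal L}\sqrt{\frac{\log(1/\delta)}{IJ}}, \tag{5}
$$

*where*

$$
\gamma_I=\frac{4B_{\mathcal L}}I+\frac{2dH}\eta+\frac{2\eta d^2G^2H(1+\log I)}I .
$$

*In particular, for $\eta=I^{1/3}$,*

$$
R\le\nu+\mathcal O(I^{-1/3})+{\sf Gap}\Big(\frac\delta2,J\Big)\sqrt{\frac{2\log(2/\delta)}I}. \tag{6}
$$

*(b) For the logistic loss, $\rho\ge e^{-R}$.*

*(c) If $\rho>1/2$, then*

$$
Q\le\frac{2N-1}{2\rho-1}\le\frac{2N(2\rho-\rho^N)}{2\rho-1}+1. \tag{7}
$$

*(d) The output of MINIMAL is optimal with probability at least $\rho^{N-1}\ge\rho^N$.*

The proof is in Appendix B. Inequality (6), part (b), and the weaker bounds in (c) and (d) are the four assertions of [1, Theorem 2]. The choice $\eta=\sqrt{I/\log I}$ improves $\mathcal O(I^{-1/3})$ to $\mathcal O(\sqrt{\log I/I})$.

**Remark 1.** Two conditions that are implicit in [1] have been made explicit, and both are necessary. First, $\eta$ must be tuned to $I$, as it is in [2]. For $\Theta=[0,1]$ and $\ell(\theta,z)=\theta$, one has $\nu=0$ and $R=e^{-\eta}$, so no fixed $\eta$ gives (6). Second, (7) requires $\rho>1/2$. Its right-hand side is undefined at $\rho=1/2$ and is below $1$ for $0<\rho<1/2$.

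**Remark 2.** The conventions of Sec. II-C matter, both here and in [1].

In (2), the perturbation being averaged is not tied to the draw that generated the batch. We make no claim for the tied version, which does not follow from Assumptions 1–3. For example, take $\Theta=[-1,1]$, $\pi_\theta(\phi)={\rm sigmoid}(|\theta-\phi|)$, and the logistic loss. Suppose that running $\theta$ produces only the sample $(\theta,1)$. Every parameter then has loss $\log2>0.69$ on its own data, while the better of $\theta=\pm1$ gives $\nu=0.51$. If instead $\boldsymbol\psi$ is redrawn at each node during collection, then (2) is exactly the loss of the randomized classifier on its own node distribution. Assumption 3 allows this; see [12] for mixed policies in imitation learning.

Part (b) concerns the probabilistic reading of $\pi_{\boldsymbol\theta}$. It can fail for the threshold rule $\pi_{\boldsymbol\theta}\ge1/2$ implemented in [1], as when the true label always receives probability $0.49$. An error of that rule costs at least $\log2$, so its accuracy is at least $1-R/\log2$. Parts (c) and (d) hold for any decision rule satisfying (3).

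## IV. Conclusion and Discussion

The guarantee for MINIMAL follows from one inequality for the perturbed optimal value, one concentration bound, and a count of mistakes. The argument uses only boundedness and Lipschitz continuity of the loss. It therefore also covers, for bounded parameters and features, the GNN with layer-dependent weights used in the experiments of [1].

The proof of (c) needs only the sum of (3) over all nodes, that is, accuracy on average over the search. Part (d) needs (3) along the optimal path. A useful next step would be a training criterion that controls the errors on that path directly.

## Appendix A: Proof of Lemma 1

Write $V=V_F$ and $c=dG$, and define the second differences

$$
\Delta_k(\boldsymbol\sigma)=V(\boldsymbol\sigma+c\boldsymbol e_k)-2V(\boldsymbol\sigma)+V(\boldsymbol\sigma-c\boldsymbol e_k).
$$

Fix $\boldsymbol\sigma$ and put $h(\boldsymbol\theta)=\boldsymbol\sigma^\top\boldsymbol\theta-F(\boldsymbol\theta)$. Then $\boldsymbol x=\boldsymbol x(\boldsymbol\sigma)$ maximizes $h$. Let $\boldsymbol x'$ maximize $h-f$. In the maximum defining $V(\boldsymbol\sigma+c\boldsymbol e_k)$, substitute whichever of $\boldsymbol x,\boldsymbol x'$ has the larger $k$th coordinate. In $V(\boldsymbol\sigma-c\boldsymbol e_k)$, substitute the other. Since $V(\boldsymbol\sigma)=h(\boldsymbol x)$, this gives

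$$
\Delta_k(\boldsymbol\sigma)\ge h(\boldsymbol x')-h(\boldsymbol x)+c|x_k-x'_k|.
$$

Average over $k$ and use $G\|\boldsymbol x-\boldsymbol x'\|_1\ge f(\boldsymbol x)-f(\boldsymbol x')$ to obtain

$$
\frac1d\sum_{k=1}^d\Delta_k(\boldsymbol\sigma)\ge V_{F+f}(\boldsymbol\sigma)-V_F(\boldsymbol\sigma)+f(\boldsymbol x). \tag{8}
$$

It remains to bound $\mathbb E\Delta_k$. We have $\Delta_k(\boldsymbol\sigma)=u(\boldsymbol\sigma+c\boldsymbol e_k)-u(\boldsymbol\sigma)$, where $u(\boldsymbol\sigma)=V(\boldsymbol\sigma)-V(\boldsymbol\sigma-c\boldsymbol e_k)$. The values of $u$ lie in $[c\min_\Theta\theta_k,\,c\max_\Theta\theta_k]$, an interval of length at most $cH$. By memorylessness, $\boldsymbol\sigma+c\boldsymbol e_k$ has the law of $\boldsymbol\sigma$ given $\sigma_k>c$. Hence

$$
\mathbb E\Delta_k=\Pr(\sigma_k\le c)\big(\mathbb E[u\mid\sigma_k>c]-\mathbb E[u\mid\sigma_k\le c]\big)\le\lambda c\cdot cH .
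$$

Taking expectations in (8) proves the lemma. ∎

## Appendix B: Proof of Theorem 1

### A. Proof of (a) and (b)

*1) Regret.* Fix any realization of the batches. Translating the parameter changes the objective in (1) only by a constant, so we may assume $\Theta\subseteq[-H,0]^d$. Every $V_F$ is then nonincreasing in each coordinate. Put $P_i=\mathbb E_{\boldsymbol\psi}V_{F_i}(i\boldsymbol\psi)$.

By (1), $\boldsymbol\theta^{(i+1)}(\boldsymbol\psi)$ attains $V_{F_i}(i\boldsymbol\psi)$, and $i\boldsymbol\psi\sim{\rm Exp}(\eta/i)^d$. Lemma 1 and the inequality $V_{F_{i+1}}(i\boldsymbol\psi)\ge V_{F_{i+1}}((i+1)\boldsymbol\psi)$ give

$$
\mathbb E_{\boldsymbol\psi}f_{i+1}(\boldsymbol\theta^{(i+1)})\le P_i-P_{i+1}+\frac{\eta d^2G^2H}{i}. \tag{9}
$$

Let $m=\min_\Theta F_I/I$, so that $m\le\nu$ and $m\le B_{\mathcal L}$. We have $P_1\le B_{\mathcal L}$. Substituting a minimizer of $F_I$ gives $P_I\ge-Im-IdH/\eta$. Thus

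$$
P_1-P_I\le(I-1)\nu+2B_{\mathcal L}+IdH/\eta .
$$

Summing (9) over $i\in[I-1]$ and dividing by $I-1\ge I/2$ yields

$$
\frac1{I-1}\sum_{i=2}^I\mathbb E_{\boldsymbol\psi}f_i(\boldsymbol\theta^{(i)})\le\nu+\gamma_I. \tag{10}
$$

This holds for every realization of the batches, so their adaptive collection causes no difficulty.

*2) Sampling error.* We use the Hoeffding–Azuma inequality [13, Lemma A.7] in the following form. Suppose that each of $n$ martingale differences lies in an interval of length $2b$ determined by the past. Then their average is at most $b\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.

Consider, in lexicographic order, the variables

$$
X_{ij}=R_i-\mathbb E_{\boldsymbol\psi}\,\ell(\boldsymbol\theta^{(i)}(\boldsymbol\psi),z_{ij}),\qquad 2\le i\le I,\quad j\in[J].
$$

Both $p_i$ and the map $\boldsymbol\theta^{(i)}(\cdot)$ are determined before $\mathcal D_i$ is drawn. By (2) and Assumption 3, the $X_{ij}$ are martingale differences. They lie in $[R_i-B_{\mathcal L},R_i+B_{\mathcal L}]$, and there are $(I-1)J\ge IJ/2$ of them. Therefore, with probability at least $1-\delta$,

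$$
R\le\frac1{I-1}\sum_{i=2}^IR_i\le\frac1{I-1}\sum_{i=2}^I\mathbb E_{\boldsymbol\psi}f_i(\boldsymbol\theta^{(i)})+2B_{\mathcal L}\sqrt{\frac{\log(1/\delta)}{IJ}}.
$$

Together with (10), this proves (5). For $\eta=I^{1/3}$ we have $\gamma_I=\mathcal O(I^{-1/3})$. The last term of (4) gives

$$
{\sf Gap}\Big(\frac\delta2,J\Big)\sqrt{\frac{2\log(2/\delta)}I}\ge3B_{\mathcal L}\sqrt{\frac{\log(4/\delta)\log(2/\delta)}{IJ}}\ge2B_{\mathcal L}\sqrt{\frac{\log(1/\delta)}{IJ}},
$$

and (6) follows.

*3) Accuracy.* For the logistic loss, the probability of a correct decision on $(\boldsymbol\phi,y)$ is $\pi^y(1-\pi)^{1-y}=e^{-\ell}$. By Jensen's inequality, $\rho=\mathbb Ee^{-\ell}\ge e^{-R}$.

### B. Proof of (c) and (d)

A non-leaf node has depth $|\mathcal A|+|\mathcal B|\le(L-1)+(N-L-1)=N-2$. Hence the relevant non-leaf nodes form a path $v_0,\dots,v_{n-1}$ with $n\le N-1$.

*1) Number of nodes.* Let $K$ be the number of misclassified nodes. A branched node is either relevant or misclassified, so at most $1+2(N-1+K)$ nodes are visited. Summing (3) over the tree gives $\mathbb EK\le(1-\rho)Q$. Therefore

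$$
Q\le2N-1+2(1-\rho)Q .
$$

Since the tree is finite, this is the first inequality in (7). The second is equivalent to $N(2\rho-1-\rho^N)+\rho\ge0$. The left-hand side is concave in $\rho$. It equals $1/2-N2^{-N}\ge0$ at $\rho=1/2$ and $1$ at $\rho=1$, so it is nonnegative in between.

*2) Optimality.* Let $S_k$ be the event that none of $v_0,\dots,v_{k-1}$ is rejected. The node $v_k$ can be submitted only on $S_k$, so (3) gives $\Pr(S_k)-\Pr(S_{k+1})\le(1-\rho)\Pr(S_k)$. Thus $\Pr(S_n)\ge\rho^n\ge\rho^{N-1}$.

On $S_n$, let $v$ be the deepest relevant node visited. If $v$ is a leaf, the incumbent is optimal. Otherwise $v$ was neither branched nor rejected. Its lower bound is at most the optimal value, so it was not discarded either, and it is still open at termination. By the stopping rule, the incumbent's value is at most the lower bound of $v$. The incumbent is again optimal. ∎
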